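\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{\Alph{applemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
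\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\yobs}{\mathbf{y}(\mathbf{Z})}
\newcommand{\tauhat}{\hat{\bm{\tau}}}
\newcommand{\taubar}{\bar{\bm{\tau}}}
\newcommand{\delhat}{\hat{\bm{\delta}}}
\newcommand{\Perm}{\hat{\mathcal{P}}}
\newcommand{\convP}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}

\title{Gaussian Prepivoting without Symmetry\\ in Finite Population Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomization test built on a Gaussian prepivoted statistic is exact for the sharp null. Cohen and Fogarty showed that it is also asymptotically valid for the weak null when the acceptance region of the test and the balance criterion of the design are convex and mirror-symmetric. Fogarty recently removed symmetry for Gaussian limit laws, which covers complete randomization but not general rerandomization. We determine exactly what can be guaranteed without symmetry in rerandomized designs. For each acceptance probability $\pi$ and level $\alpha$, we find the largest threshold for the randomization $p$-value that controls the asymptotic size for all quasi-convex statistics and all convex balance criteria. It equals $\alpha$ if and only if $\pi(1-\alpha)\geq 1/2$, and it is never below $\alpha-\alpha^2/2$. Any larger threshold fails for the one-sided maximum $t$-statistic under Mahalanobis rerandomization. We also find the largest threshold when the balance criterion need not be convex. These results need only a Lindeberg-type condition in place of bounded fourth moments. For maximum $t$-statistics with bounded outcomes we give a finite-sample error bound, which allows $\exp\{o(N^{1/5})\}$ outcomes among $N$ individuals.
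\end{abstract}

\section{Introduction}

A randomized experiment can be analyzed under two notions of no effect. Fisher's sharp null says that treatment changes nobody's outcome. It determines the whole table of potential outcomes, so any statistic gives an exact randomization test. Neyman's weak null says only that the effects average to zero, and a test that is exact for the first hypothesis may reject the second far too often. Studentization repairs this for many particular statistics \citep{wu21,zhao21}. \citet{cf22} gave a general repair, based on the prepivoting of \citet{beran88}: run the randomization test on a large-sample $p$-value. Their Theorem~1 shows that the resulting test is exact for the sharp null and asymptotically conservative for the weak null, in both completely randomized and rerandomized experiments.

That theorem rests on the inequality of \citet{anderson55}, so it needs the balance criterion and the sublevel sets of the statistic to be convex and symmetric about the origin. This excludes one-sided tests, and \citet[\S 9.1]{cf22} asked whether the prepivoted one-sided maximum $t$-statistic is valid for $\alpha\leq1/2$. The theorem also fixes the number of outcomes and assumes bounded fourth moments. Its authors left open whether the moment assumption can be weakened.

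The closest later work is \citet{fog26}. Using the inequality of \citet{ehrhard83}, he proved that enlarging the covariance of a centered Gaussian vector cannot increase the probability of a closed convex set, provided the set has probability at least $1/2$ under the larger covariance. This justifies one-sided inference when the estimator is asymptotically Gaussian, as the difference in means is under complete randomization. He also disproved the stronger Gaussian comparison conjectured by Cohen and Fogarty. Under rerandomization, however, the limit law is a Gaussian conditioned on a balance event of some probability $\pi$ \citep{ldr18}. Applied to the intersection of that event with the acceptance region, Fogarty's inequality gives validity at level $\alpha$ when $\pi(1-\alpha)\geq1/2$. It says nothing about a design that discards half or more of the assignments.

In this work we cover every $\pi$ and $\alpha$. Theorem~\ref{thm:main} shows that, for any quasi-convex statistic and convex balance criterion, it suffices to compare the prepivoted randomization $p$-value with an explicit threshold $\ell_\pi(\alpha)\in[\alpha-\alpha^2/2,\alpha]$. A second threshold $\ell^*_\pi(\alpha)$ covers nonconvex criteria. The theorem allows composite directional nulls and does not use fourth moments. Theorem~\ref{thm:sharp} shows that neither threshold can be raised. In particular, the question of Cohen and Fogarty has a negative answer under Mahalanobis rerandomization whenever $\pi(1-\alpha)<1/2$. The repair is inexpensive: for a $5\%$ test, a threshold of about $0.0498$ serves for all convex criteria. Theorem~\ref{thm:high} gives a finite-sample version for maximum $t$-statistics, in which the outcomes may far outnumber the individuals and $\pi$ may tend to zero.

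The main idea is a reduction to one dimension. Using a conservative covariance estimator amounts to adding independent Gaussian noise to the limit of the estimator. We order the possible values of that limit by the chance that the noise leaves them in the acceptance region. Ehrhard's inequality, whose use for conservative inference we take from \citet{fog26}, is then applied twice: once to the noise and once to the estimator. This bounds the problem by one about a single truncated normal variable. The length of a high-dimensional Gaussian vector behaves like such a variable, which is why even a spherical balance criterion approaches the bound.

Notation and assumptions are in \S\ref{sec:notation}, and the limit laws we need are in \S\ref{sec:useful}. Section~\ref{sec:main} states the main results and gives examples. Section~\ref{sec:comparison} presents the Gaussian comparison behind them, \S\ref{sec:high} treats many outcomes, and \S\ref{sec:discussion} concludes. Full proofs are in the appendix.

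\section{Notation and review}\label{sec:notation}

\subsection{Potential outcomes and null hypotheses}

Individual $i=1,\ldots,N$ has fixed potential outcomes $\by_i(0),\by_i(1)\in\R^d$ and fixed covariates $\bx_i\in\R^k$. The assignment $\bZ\in\{0,1\}^N$ treats $n_1$ individuals and leaves $n_0=N-n_1$ as controls, and $p_N=n_1/N$. The observed outcomes $\by_i(Z_i)$ are collected in $\yobs$. The effects are $\bm\tau_i=\by_i(1)-\by_i(0)$, with average $\taubar$. The sharp null is $H_F:\bm\tau_i=\mathbf 0$ for all $i$, and the weak null is $H_N:\taubar=\mathbf 0$.

For an array $\mathbf r$ and an assignment $\bw$, let
\[
\hat\tau(\mathbf r,\bw)=\frac1{n_1}\sum_{i}w_i\mathbf r_i-\frac1{n_0}\sum_i(1-w_i)\mathbf r_i,
\qquad \tauhat=\hat\tau(\yobs,\bZ),\qquad \delhat=\hat\tau(\bx,\bZ).
\]
Put $\bv_i(z)=(\by_i(z),\bx_i)$, with finite population mean $\bar\bv(z)$ and covariance $\Sigma_z$. Let $\Sigma_\tau$ be the covariance of the effects. These covariances use the divisor $N-1$. Define
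\[
\bar V_N=\frac{\Sigma_1}{p_N}+\frac{\Sigma_0}{1-p_N},\qquad V_N=\bar V_N-\diag(\Sigma_\tau,0).
\]
Under complete randomization, $V_N$ is the covariance of $\sqrt N(\tauhat-\taubar,\delhat)$. The \emph{Neyman estimator} is $\bar V_N$ with each $\Sigma_z$ replaced by the sample covariance in arm $z$. Subscripts $\tau\tau$ and $\delta\delta$ denote the outcome and covariate blocks of a matrix. We write $\gamma_\Sigma$ for the centered Gaussian measure with covariance $\Sigma$, and $\gamma$ for the standard one. The standard normal distribution function and density are $\Phi$ and $\varphi$.

\subsection{Rerandomized designs}

A rerandomized design \citep{mr12} draws $\bZ$ uniformly from
\[
\Omega=\Big\{\bw\in\{0,1\}^N:\ \sum_iw_i=n_1,\ \sqrt N\hat\tau(\bx,\bw)\in M\Big\},
\]
where $M\subseteq\R^k$ is the balance criterion. Complete randomization is the case $M=\R^k$.

\begin{condition}\label{cond:M}
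The set $M$ is Borel, its interior is not empty, and its boundary has Lebesgue measure zero.
\end{condition}

Every closed convex set with an interior point qualifies. No symmetry is imposed.

\subsection{Regularity conditions}

Outside \S\ref{sec:high}, the dimensions $d$ and $k$ are fixed while $N\to\infty$.

\begin{assumption}\label{asm:p}
$p_N\to p\in(0,1)$.
\end{assumption}

\begin{assumption}\label{asm:limits}
The mean and covariance of $(\by_i(0),\by_i(1),\bx_i)$ converge, and $V=\lim V_N$ is positive definite.
\end{assumption}

\begin{assumption}\label{asm:lindeberg}
$\max_{i,z}\|\bv_i(z)-\bar\bv(z)\|^2/N\to0$.
\end{assumption}

Other limits carry the subscript $\infty$. The limiting \emph{acceptance probability} is $\pi=\gamma_{V_{\delta\delta}}(M)\in(0,1]$. It depends only on the design and the covariates. Assumption~\ref{asm:lindeberg} is the usual condition for the finite population central limit theorem. It is strictly weaker than the fourth moment bound of \citet{cf22}.

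\section{Limit laws for the difference in means}\label{sec:useful}

Throughout, $\bW$ is uniform on $\Omega$ and independent of $\bZ$. Let
\[
\tilde V=\frac{\Sigma_{1,\infty}}{1-p}+\frac{\Sigma_{0,\infty}}{p}+\diag(\taubar_\infty\taubar_\infty^\T,0).
\]
This matrix is positive definite, because $V\succ0$ forces $\Sigma_{0,\infty}+\Sigma_{1,\infty}\succ0$. Write $\mu_\Sigma$ for the law of $\bA$ given $\bB\in M$ when $(\bA,\bB)\sim\gamma_\Sigma$ on $\R^d\times\R^k$.

\begin{proposition}\label{prop:limits}
Suppose that Assumptions~\ref{asm:p}--\ref{asm:lindeberg} and Condition~\ref{cond:M} hold.
\begin{itemize}
\item[(a)] $\sqrt N(\tauhat-\taubar)$ converges in distribution to $\mu_V$.
\item[(b)] The law of $\sqrt N\hat\tau(\yobs,\bW)$ given $\bZ$ converges weakly in probability to $\mu_{\tilde V}$.
\item[(c)] The Neyman estimator converges in probability to $V+\diag(\Sigma_{\tau,\infty},0)$ when computed from $(\yobs,\bZ)$, and to $\tilde V$ when computed from $(\yobs,\bW)$.
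\end{itemize}
\end{proposition}

Limit laws of this form are due to \citet{ldr18}, \citet{wu21} and \citet{cf22}. The reference distribution in (b) is where Cohen and Fogarty use fourth moments. A standard subsequence argument makes them unnecessary.

\section{Gaussian prepivoting without symmetry}\label{sec:main}

\subsection{The prepivoted randomization test}

Consider a statistic $T(\yobs,\bw)=f_{\hat\xi}\{\sqrt N\hat\tau(\yobs,\bw)\}$. Here $\hat\xi=\hat\xi(\yobs,\bw)$ takes values in a subset $\Xi$ of a Euclidean space. Let $\hat V(\yobs,\bw)$ be a positive semidefinite covariance estimator.

\begin{condition}\label{cond:f}
The real-valued function $f_\eta(\bt)$ is continuous on $\Xi\times\R^d$. Each $f_\eta$ is quasi-convex, and each level set $\{\bt:f_\eta(\bt)=c\}$ has Lebesgue measure zero.
\end{condition}

\begin{condition}\label{cond:xi}
There are $\xi,\tilde\xi\in\Xi$ with $\hat\xi(\yobs,\bZ)\convP\xi$ and $\hat\xi(\yobs,\bW)\convP\tilde\xi$.
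\end{condition}

\begin{condition}\label{cond:V}
There is $\Delta\succeq0$ with $\hat V(\yobs,\bZ)\convP\bar V:=V+\diag(\Delta,0)$, and $\hat V(\yobs,\bW)\convP\tilde V$.
\end{condition}

Under $H_N$, Conditions~\ref{cond:xi} and~\ref{cond:V} are those of \citet{cf22}. Condition~\ref{cond:f} drops their requirements that $f_\eta$ be even and nonnegative. Null level sets and $V\succ0$ spell out the nondegeneracy behind their use of the probability integral transform. Some such requirement is needed, as $f_\eta\equiv0$ shows.

Let $F(t;\Sigma,\eta)=\mu_\Sigma\{f_\eta\leq t\}$. The Gaussian prepivoted statistic is
\[
G(\yobs,\bw)=F\big\{T(\yobs,\bw);\ \hat V(\yobs,\bw),\ \hat\xi(\yobs,\bw)\big\},
\]
with $G=0$ when the right side is undefined. Its reference distribution and randomization $p$-value are
\[
\Perm_G(t)=\PP\{G(\yobs,\bW)\leq t\mid\bZ\},\qquad
p_G=\PP\{G(\yobs,\bW)\geq G(\yobs,\bZ)\mid\bZ\}.
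\]
This is the $p$-value of Algorithm~1 in \citet{cf22}. Under $H_F$ it satisfies $\PP(p_G\leq a)\leq a$ for every $a$ and $N$.

One-sided statistics are meant for composite hypotheses. We therefore test
\[
H_f:\quad f_\eta(\bt+\lambda\taubar)\leq f_\eta(\bt)\quad\text{for all }\eta\in\Xi,\ \bt\in\R^d,\ \lambda\geq0 .
\]
This hypothesis always contains $H_N$. For the one-sided maximum $t$-statistic it says that $\bar\tau_j\leq0$ for all $j$.

\subsection{Sharp thresholds for the randomization $p$-value}

The thresholds come from a one-dimensional problem. Fix $\pi\in(0,1]$ and $\alpha\in(0,1)$, and put $q=\pi(1-\alpha)$. For $0\leq u\leq1-\pi$ let
\[
I_u=[0,q]\cup[q+u,\pi+u],\qquad z_u=\Phi^{-1}(q+u).
\]
The set $I_u$ has total length $\pi$ and a gap of length $u$. With $\zeta$ and $g$ independent standard normal variables, define
\begin{gather}
L_\pi(\alpha;s,u)=\PP\{\zeta+sg>z_u\mid\Phi(\zeta)\in I_u\},\label{eq:L}\\
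\ell_\pi(\alpha)=\inf_{s\geq0}L_\pi(\alpha;s,0),\qquad
\ell^*_\pi(\alpha)=\inf_{s\geq0,\ 0\leq u\leq1-\pi}L_\pi(\alpha;s,u).\nonumber
\end{gather}
At $s=0$ the probability in \eqref{eq:L} is $\alpha$. The two infima measure how far independent noise can lower it.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:p}--\ref{asm:lindeberg} and Conditions~\ref{cond:M}--\ref{cond:V} hold. Then $\sup_{t\in[0,1]}|\Perm_G(t)-t|\convP0$, and so $p_G=1-G(\yobs,\bZ)+o_p(1)$. If $H_f$ holds for every $N$, then for each $\alpha\in(0,1)$
\[
\limsup_{N\to\infty}\PP(p_G\leq a)\leq\alpha
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $a=\alpha$, when $M$ is convex, $M=-M$, and each $f_\eta$ is even;
\item[(b)] $a=\ell_\pi(\alpha)$, when $M$ is convex;
\item[(c)] $a=\ell^*_\pi(\alpha)$, with no further condition.
\end{itemize}
\end{theorem}

Case (a) is the guarantee of \citet[Theorem 1]{cf22} under the weaker moment assumption. Cases (b) and (c) are best possible for every $\pi$ and $\alpha$. This is already so for
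\[
T_{max}=\max_{1\leq j\leq d}\sqrt N\hat\tau_j\big/\hat V_{jj}^{1/2}.
\]

\begin{theorem}\label{thm:sharp}
Let $\pi\in(0,1]$, $\alpha\in(0,1)$ and $a>\ell_\pi(\alpha)$. Use the statistic $T_{max}$ and the Neyman estimator. There are dimensions $d$ and $k$, uniformly bounded populations satisfying $H_N$ and Assumptions~\ref{asm:p}--\ref{asm:lindeberg}, and a Mahalanobis criterion $M=\{\bb:\bb^\T V_{\delta\delta}^{-1}\bb\leq r\}$, $r\in(0,\infty]$, with acceptance probability $\pi$, such that
\[
\lim_{N\to\infty}\PP(p_G\leq a)>\alpha .
\]
If only $a>\ell^*_\pi(\alpha)$, the same holds with $M$ the union of a Mahalanobis ball and a concentric shell.
\end{theorem}

To describe the thresholds, set
\[
\ell_0(\alpha)=\inf_{s\geq0}\EE\{1-(1-\alpha)e^{sg}\}_+ .
\]

\begin{proposition}\label{prop:ell}
Let $\pi\in(0,1]$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] $\ell_\pi(\alpha)\leq\alpha$, with equality if and only if $\pi(1-\alpha)\geq1/2$.
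\item[(b)] $\ell_\pi(\alpha)\geq\ell_0(\alpha)\geq\alpha-\alpha^2/2$, and $\ell_\pi(\alpha)\to\ell_0(\alpha)$ as $\pi\to0$.
\item[(c)] $\ell^*_\pi(\alpha)\geq\alpha/2$, and $\ell^*_\pi(\alpha)\to\alpha/2$ as $\pi\to0$.
\item[(d)] If $\alpha\leq1/4$ and $0<\epsilon<1-\alpha$, then $\ell_\pi(\alpha+\epsilon)\geq\ell_\pi(\alpha)+\epsilon/8$.
\end{itemize}
\end{proposition}

Combining the three results gives the following.

\begin{corollary}
Consider all statistics and populations allowed by Theorem~\ref{thm:main}. The uncorrected rule $p_G\leq\alpha$ is asymptotically valid for all convex criteria of acceptance probability $\pi$ if and only if $\pi(1-\alpha)\geq1/2$. The largest threshold valid for all convex criteria is $\ell_0(\alpha)$. The largest threshold valid for all criteria is $\alpha/2$. Each of these tests has level at most $\alpha$ under $H_F$ for every $N$.
\end{corollary}

\begin{remark}
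At $\alpha=0.05$ the closed-form threshold $\alpha-\alpha^2/2$ is $0.04875$. Numerically, the infimum defining $\ell_0(0.05)$ is reached near $s=0.021$ and is about $0.0498$.
\end{remark}

\begin{remark}
No positive threshold makes up for the loss of quasi-convexity. Take complete randomization, $d=1$ and $f_\eta(t)=-|t|$. For any fixed $a>0$, the limiting rejection probability tends to one as $V_{\tau\tau}/\bar V_{\tau\tau}\to0$.
\end{remark}

\subsection{Examples}

\begin{example}[One-sided and order-restricted tests]
Let $\mathcal C$ be a nonempty compact set of nonzero vectors in $\R^d$. For $\eta\succ0$ put
\[
f_\eta(\bt)=\max_{\bc\in\mathcal C}\ \bc^\T\bt\big/(\bc^\T\eta\bc)^{1/2}.
\]
Use the Neyman estimator and take $\hat\xi=\hat V_{\tau\tau}$. The function is jointly continuous, is convex in $\bt$, and has a nonzero subgradient at every $\bt$. Each level set therefore lies in the boundary of a convex set, and Condition~\ref{cond:f} holds. Proposition~\ref{prop:limits}(c) gives Conditions~\ref{cond:xi} and~\ref{cond:V}. The hypothesis $H_f$ holds when $\bc^\T\taubar\leq0$ for all $\bc\in\mathcal C$. The coordinate vectors give $T_{max}$. The unit simplex gives a statistic whose positive part is the square root of the chi-bar-squared statistic.
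\end{example}

\begin{example}[Directional balance]
An investigator may require, in addition to a Mahalanobis bound, that the treated group be no healthier at baseline than the controls. Then $M$ is half of an ellipsoid. It is convex but not symmetric, and Theorem~\ref{thm:main}(b) applies to both one-sided and two-sided statistics.
\end{example}

\begin{example}[Counting imbalanced covariates]
A design may accept an assignment when at most one covariate has a standardized difference above a given bound. For $k\geq2$ this criterion is not convex. It is a finite union of polyhedra, so Theorem~\ref{thm:main}(c) applies.
\end{example}

\section{Gaussian comparison after conditioning}\label{sec:comparison}

\subsection{A sharp comparison inequality}

A conservative covariance can thin an upper tail once we condition on balance. For intuition, let $\bA=\bB$ be bivariate and let $M$ be a small square. After a change of location and scale, $\bA$ given $\bB\in M$ is nearly a pair $(U_1,U_2)$ of independent uniforms on $[0,1]$. For each $c\in(0,1)$ and small $\sigma>0$,
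\[
\PP\{\max(U_1,U_2)+\sigma g\leq c\}=c^2+\sigma^2+o(\sigma^2)>\PP\{\max(U_1,U_2)\leq c\}.
\]
A little common noise thus lowers any given quantile of the maximum. The next lemma bounds this effect in all dimensions.

\begin{lemma}\label{lem:comparison}
Let $(\bA,\bB)$ and $\bD$ be independent centered Gaussian vectors, possibly degenerate, with $\bA,\bD\in\R^d$. Let $K\subseteq\R^d$ be closed and convex, and let $M$ be Borel with $\PP(\bB\in M)=\pi>0$. If $\PP(\bA\notin K\mid\bB\in M)\geq\alpha$ for some $\alpha\in(0,1)$, then
\[
\PP(\bA+\bD\notin K\mid\bB\in M)\geq
\begin{cases}
\alpha&\text{if $M$ is convex, $M=-M$ and $K=-K$},\\
\ell_\pi(\alpha)&\text{if $M$ is convex},\\
\ell^*_\pi(\alpha)&\text{in general}.
\end{cases}
\]
\end{lemma}

The first line is Anderson's theorem. When $\pi(1-\alpha)\geq1/2$, the second line is essentially Corollary~2.2 of \citet{fog26}. The weaker bound $\alpha/2$ in the third line follows from the classical reflection $\bD\mapsto-\bD$. What is new is the exact dependence on $\pi$ and $\alpha$.

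\subsection{A proof sketch for Theorems~\ref{thm:main} and~\ref{thm:sharp}}

By Proposition~\ref{prop:limits}, the reassigned statistic is asymptotically transformed by its own distribution function, so $\Perm_G$ tends to the uniform law. Under $H_N$ the observed statistic has the limit law of $f_\xi(\bA)$ given $\bB\in M$. It is transformed instead by the conditional distribution function of $f_\xi(\bA+\bD)$, where $\bD\sim\gamma_\Delta$. Lemma~\ref{lem:comparison}, applied to a sublevel set of $f_\xi$, gives Theorem~\ref{thm:main}.

For Theorem~\ref{thm:sharp}, the outcomes are projections of the covariates on many directions, so that $\max_jA_j$ is close to $\|\bB\|$. Each individual's effect is the same on all outcomes, so that $\bD$ is a common shift. For large $k$ the variable $\|\bB\|$ is nearly normal, and a Mahalanobis criterion truncates it from above. This reproduces \eqref{eq:L}.

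\section{Extension to many outcomes}\label{sec:high}

Lemma~\ref{lem:comparison} does not involve the dimension, so it can be combined with high-dimensional Gaussian approximation. In this section $N$ is fixed, $\hat V$ is the Neyman estimator, and the earlier assumptions and conditions are replaced by the following two.

\begin{condition}\label{cond:poly}
The set $M$ is closed and convex, $\Omega$ is not empty, and $\pi_N=\gamma_{V_{N,\delta\delta}}(M)>0$. For some $m\geq0$, vectors $\bh_l$ and numbers $r_l$,
\[
\{\bb:\bh_l^\T\bb\leq r_l-N^{-1/2},\ l\leq m\}\subseteq M\subseteq\{\bb:\bh_l^\T\bb\leq r_l,\ l\leq m\}.
\]
\end{condition}

\begin{assumption}\label{asm:bounded}
For some $p_0>0$ and $\kappa\geq1$, we have $p_0\leq p_N\leq1-p_0$, and all $|y_{ij}(z)|$ and $|\bh_l^\T\bx_i|$ are at most $\kappa$. Under complete randomization, each $\sqrt N\hat\tau_j$ and each $\sqrt N\bh_l^\T\delhat$ has variance at least one.
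\end{assumption}

The variance bound only fixes units, and $V_N$ may be singular. Approximation by polyhedra follows \citet{cck17}. Complete randomization has $m=0$, and two-sided bounds on each covariate have $m=2k$. Mahalanobis criteria are also covered. If $V_{N,\delta\delta}=I$ and $M$ is a centered ball of radius at most $\sqrt N$, a $1/N$-net of the unit sphere gives $m\leq(3N)^k$.

\begin{theorem}\label{thm:high}
Suppose that Condition~\ref{cond:poly} and Assumption~\ref{asm:bounded} hold, and use the statistic $T_{max}$. There is a constant $C$ depending only on $p_0$ such that, with
\[
\epsilon_N=\frac{C\kappa}{\pi_N}\left[\frac{\log^5\{(d+m)N\}}{N}\right]^{1/4},
\]
we have $\PP\{\sup_{t\in[0,1]}|\Perm_G(t)-t|>\epsilon_N\}\leq\epsilon_N$. If $\bar\tau_j\leq0$ for all $j$, then
\[
\PP\{p_G\leq\ell_{\pi_N}(\alpha)\}\leq\alpha+\epsilon_N\qquad(0<\alpha\leq1/4).
\]
If instead the statistic is $\max_j\sqrt N|\hat\tau_j|/\hat V_{jj}^{1/2}$, $M=-M$ and $H_N$ holds, then $\PP(p_G\leq\alpha)\leq\alpha+\epsilon_N$ for all $\alpha\in(0,1)$.
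\end{theorem}

When $\kappa$ and $1/\pi_N$ are bounded, the error vanishes as soon as $\log(d+m)=o(N^{1/5})$. When $\kappa$ is bounded and $d+m$ grows polynomially, it vanishes for $\pi_N\geq N^{-c}$ with any $c<1/4$.

\section{Discussion}\label{sec:discussion}

\subsection{An open question: thresholds for a given design}

The examples in Theorem~\ref{thm:sharp} use more outcomes and covariates as $a$ approaches the threshold. For one given criterion, such as a Mahalanobis ball in three covariates, the best threshold lies between $\ell_\pi(\alpha)$ and $\alpha$, and we have not determined it. By Proposition~\ref{prop:ell}, the possible gain is at most $\alpha^2/2$. We also do not claim that the rate in Theorem~\ref{thm:high} is optimal.

\subsection{Summary}

Gaussian prepivoting gives a single test of the sharp and weak nulls without symmetry of the statistic or of the design. The algorithm is unchanged, and only the threshold for its $p$-value moves. The change is at most of second order in $\alpha$ for convex balance criteria and at most a factor of two for general ones. In both cases we have found the exact worst case at every acceptance probability.

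\appendix
\bigskip
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Useful lemmas}

We use two classical inequalities. Anderson's theorem says that $\PP(\mathbf X+\bv\in K)\leq\PP(\mathbf X\in K)$ for a centered Gaussian vector $\mathbf X$, a symmetric convex set $K$ and any vector $\bv$. Ehrhard's inequality says that, for convex sets $K,K'\subseteq\R^n$ of positive measure and $\lambda\in(0,1)$,
\[
\Phi^{-1}[\gamma\{\lambda K+(1-\lambda)K'\}]\geq\lambda\Phi^{-1}\{\gamma(K)\}+(1-\lambda)\Phi^{-1}\{\gamma(K')\}.
\]
The first lemma is a standard consequence.

\begin{applemma}\label{lem:tangent}
Let $(K_t)_{t\in\R}$ be an increasing family of convex subsets of $\R^n$ with $K_0=\bigcup_{t<0}K_t$ and
\begin{equation}\label{eq:family}
\lambda K_t+(1-\lambda)K_{t'}\subseteq K_{\lambda t+(1-\lambda)t'}\qquad(t,t'\in\R,\ 0<\lambda<1).
\end{equation}
If $0<\gamma(K_0)<1$, there is $s\geq0$ such that $\gamma(K_t)\leq\Phi[\Phi^{-1}\{\gamma(K_0)\}+st]$ for all $t$.
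\end{applemma}

\begin{proof}
By continuity from below, $\gamma(K_{t_0})>0$ for some $t_0<0$. If $\gamma(K_t)=1$ for some $t>0$, then $K_t=\R^n$ by convexity. Then \eqref{eq:family} with $t'=t_0$ gives $K_0=\R^n$, a contradiction. So $\Phi^{-1}\{\gamma(K_t)\}$ is finite on the interval where $\gamma(K_t)>0$, and $0$ is interior to that interval. There it is nondecreasing, and it is concave by Ehrhard's inequality. Take $s$ to be a supergradient at $0$. Outside the interval the bound is trivial.
\end{proof}

\begin{applemma}\label{lem:continuity}
Under Conditions~\ref{cond:M} and~\ref{cond:f}, $F(t;\Sigma,\eta)$ is jointly continuous over $t\in\R$, $\Sigma\succ0$ and $\eta\in\Xi$.
\end{applemma}

\begin{proof}
Let $(t_n,\Sigma_n,\eta_n)\to(t,\Sigma,\eta)$. By Scheff\'e's lemma, $\gamma_{\Sigma_n}\to\gamma_\Sigma$ in total variation. Since $M$ has positive measure, $\mu_{\Sigma_n}\to\mu_\Sigma$ in total variation too. The indicators of $\{f_{\eta_n}\leq t_n\}$ converge to that of $\{f_\eta\leq t\}$ outside the null set $\{f_\eta=t\}$. Bounded convergence finishes the proof.
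\end{proof}

\section{Proof of main results}

\subsection{Proof of Lemma~\ref{lem:comparison}}

For the symmetric case, condition on $\bD$ and apply Anderson's theorem to $K\times M$.

For the other cases, let $\Gamma_u(h)$ be the length of $[0,h]\cap I_u$. Thus
\[
\Gamma_u(h)=\min(h,q)\quad\text{for }h\leq q+u,\qquad
\Gamma_u(h)=\min(h-u,\pi)\quad\text{for }h\geq q+u .
\]
Conditioning on $g$ in \eqref{eq:L} and using its symmetry gives
\begin{equation}\label{eq:Gamma}
\pi\{1-L_\pi(\alpha;s,u)\}=\EE\,\Gamma_u\{\Phi(z_u+sg)\}.
\end{equation}
Letting $s\to\infty$ in \eqref{eq:L} shows that $\ell^*_\pi(\alpha)\leq\ell_\pi(\alpha)\leq1/2$.

\emph{Step 1: a convex family.} Write $(\bA,\bB)=(\bA(X),\bB(X))$ and $\bD=\bD(Y)$ as linear functions of independent standard Gaussian vectors $X$ and $Y$. Define
\[
\mathcal M=\{x:\bB(x)\in M\},\quad S_x=\{y:\bA(x)+\bD(y)\in K\},\quad K_t=\{x:\gamma(S_x)>\Phi(-t)\}.
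\]
The sets $S_x$ are convex, and $\lambda S_x+(1-\lambda)S_{x'}\subseteq S_{\lambda x+(1-\lambda)x'}$. By Ehrhard's inequality the family $(K_t)$ satisfies \eqref{eq:family}, and in particular each $K_t$ is convex. The family is increasing, and $K_0=\bigcup_{t<0}K_t$.

Put $H(t)=\gamma(K_t)$, $J(t)=\gamma(K_t\cap\mathcal M)$ and $\beta=\PP(\bA+\bD\notin K\mid\bB\in M)$. Since $\Phi(-g)$ is uniform, Fubini's theorem gives
\begin{equation}\label{eq:J}
\pi(1-\beta)=\int_{\mathcal M}\gamma(S_x)\,d\gamma(x)=\EE J(g).
\end{equation}
If $\bA(x)\notin K$, the convex set $S_x$ misses the origin. It is then disjoint from $-S_x$, so $\gamma(S_x)\leq1/2$. Hence $K_0\subseteq\{x:\bA(x)\in K\}$, and
\begin{equation}\label{eq:zero}
J(0)\leq q,\qquad H(0)\leq J(0)+1-\pi\leq q+1-\pi<1 .
\end{equation}
If $J(0)=0$, then $\gamma(S_x)\leq1/2$ for almost all $x\in\mathcal M$. In that case $\beta\geq1/2$ and we are done. Assume from now on that $J(0)>0$.

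\emph{Step 2: convex criteria.} If $M$ is convex, Lemma~\ref{lem:tangent} applies to the family $K_t\cap\mathcal M$. With \eqref{eq:zero} it gives $s\geq0$ such that
\[
J(t)\leq\min\{\Phi(z_0+st),\pi\}=\Gamma_0\{\Phi(z_0+st)\}\qquad\text{for all }t.
\]
By \eqref{eq:Gamma} and \eqref{eq:J}, $\beta\geq L_\pi(\alpha;s,0)\geq\ell_\pi(\alpha)$.

\emph{Step 3: general criteria.} Let $u=\{H(0)-q\}_+$, which is at most $1-\pi$ by \eqref{eq:zero}. Lemma~\ref{lem:tangent} applied to $(K_t)$ gives $s\geq0$ with $H(t)\leq h_t:=\Phi(z_u+st)$ for all $t$. We claim that $J(t)\leq\Gamma_u(h_t)$.

For $t\leq0$ we have $h_t\leq q+u$ and $J(t)\leq\min\{H(t),J(0)\}\leq\min(h_t,q)$, as claimed. For $t>0$ we have $h_t\geq q+u$ and $J(t)\leq\pi$, so it remains to show $J(t)\leq h_t-u$. This is immediate if $u=0$. If $u>0$, then $H(0)=q+u$ and
\[
J(t)\leq J(0)+H(t)-H(0)\leq h_t-u .
\]
Now \eqref{eq:Gamma} and \eqref{eq:J} give $\beta\geq L_\pi(\alpha;s,u)\geq\ell^*_\pi(\alpha)$. \qed

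\subsection{Proof of Proposition~\ref{prop:limits}}

First suppose that $\bZ$ and $\bW$ are completely randomized. The finite population central limit theorem \citep[Theorem 5]{ld17} states that, under Assumptions~\ref{asm:p}--\ref{asm:lindeberg}, $\sqrt N(\tauhat-\taubar,\delhat)$ converges in distribution to $\gamma_V$. Let $c_i$ be the product of two coordinates of $\bv_i(z)-\bar\bv(z)$. Its average over arm $z$ has variance at most
\[
\frac1{n_zN}\sum_ic_i^2\leq\frac{\max_i\|\bv_i(z)-\bar\bv(z)\|^2}{n_z}\operatorname{tr}\Sigma_z\to0 .
\]
The arm means have variance $O(1/N)$. So the sample covariance in arm $z$ converges in probability to $\Sigma_{z,\infty}$, which gives the first limit in (c).

Call the population in which both potential outcomes of individual $i$ equal $\by_i(Z_i)$ the \emph{imputed population}. The mean of the vectors $\bv_i(Z_i)$ converges in probability. Splitting their covariance into within-arm and between-arm parts shows that it converges in probability to $p(1-p)\tilde V$. Since $\taubar$ is bounded, the imputed populations satisfy Assumption~\ref{asm:lindeberg} for every sequence of assignments.

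Place the assignments for all $N$ on one probability space. Every subsequence has a further subsequence along which, almost surely, the imputed populations satisfy Assumptions~\ref{asm:p}--\ref{asm:lindeberg}, with $\tilde V$ in place of $V$ and with zero effects. Apply the first paragraph to them, with $\bW$ as the assignment. It follows that the law of $\sqrt N(\hat\tau(\yobs,\bW),\hat\tau(\bx,\bW))$ given $\bZ$ converges weakly in probability to $\gamma_{\tilde V}$. With bounded convergence, the same argument gives the second limit in (c).

A rerandomized design conditions on $\bZ\in\Omega$ and $\bW\in\Omega$. Since the boundary of $M$ is null, each event has probability tending to $\pi>0$. Convergence in probability is therefore preserved, which proves (c). For bounded continuous $\psi$, the function $\psi(\mathbf a)1\{\bb\in M\}$ is bounded and almost everywhere continuous. Its expectations converge under both Gaussian limits above, in probability in the second case. Dividing by the acceptance probability proves (a) and (b). \qed

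\subsection{Proof of Theorem~\ref{thm:main}}

For the reference distribution we use the two-copy argument of \citet{hoeffding52}, as do \citet{cf22}. Let $\bW'$ be a further independent draw from $\Omega$. By Proposition~\ref{prop:limits}(b), the pair $\sqrt N\hat\tau(\yobs,\bW)$, $\sqrt N\hat\tau(\yobs,\bW')$ converges in distribution to two independent draws from $\mu_{\tilde V}$. Now use Conditions~\ref{cond:xi} and~\ref{cond:V}, Lemma~\ref{lem:continuity} and the probability integral transform. They show that $G(\yobs,\bW)$ and $G(\yobs,\bW')$ converge jointly to independent uniforms. Hence $\EE\Perm_G(t)\to t$ and $\EE\{\Perm_G(t)^2\}\to t^2$, so $\Perm_G(t)\convP t$. Monotonicity makes the convergence uniform on $[0,1]$, and $p_G=1-G(\yobs,\bZ)+o_p(1)$ follows.

Let $F_1=F(\cdot\,;V,\xi)$ and $F_2=F(\cdot\,;\bar V,\xi)$. Both are continuous. Under $H_f$,
\[
G(\yobs,\bZ)\leq G^0:=F\big[f_{\hat\xi}\{\sqrt N(\tauhat-\taubar)\};\hat V,\hat\xi\big]
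\]
with probability tending to one, with equality under $H_N$. By Proposition~\ref{prop:limits}(a) and Lemma~\ref{lem:continuity}, $G^0$ converges in distribution to $U=F_2(T_1)$, where $T_1\sim F_1$. The measure $\mu_V$ is absolutely continuous with respect to $\mu_{\bar V}$, under which $F_2\circ f_\xi$ is uniform. So $U$ has no atoms, and
\begin{equation}\label{eq:size}
\limsup_N\PP(p_G\leq a)\leq\PP(U>1-a).
\end{equation}
Under $H_N$ the limit exists and equality holds.

Choose $c$ with $F_1(c)=1-\alpha$. Apply Lemma~\ref{lem:comparison} with $K=\{f_\xi\leq c\}$, $(\bA,\bB)\sim\gamma_V$ and $\bD\sim\gamma_\Delta$, so that $(\bA+\bD,\bB)\sim\gamma_{\bar V}$. In each of the three cases it gives $F_2(c)\leq1-a$. Thus $U>1-a$ implies $T_1>c$, and
\begin{equation}\label{eq:U}
\PP(U>1-a)\leq\alpha .
\end{equation}
Together with \eqref{eq:size}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

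Choose $(s,u)$ with $L_\pi(\alpha;s,u)<a$, taking $u=0$ if $a>\ell_\pi(\alpha)$. By bounded convergence $L_\pi$ is continuous in its first argument, so $L_\pi(\alpha';s,u)<a$ for some $\alpha'\in(\alpha,1)$. In this proof $q$, $I_u$ and $z_u$ are defined with $\alpha'$. Put $\sigma=s/\sqrt2$.

\emph{Step 1: the criterion.} Let $\bB$ be standard Gaussian in $\R^k$ and independent of $g$. Let $R_k$ be the distribution function of $\|\bB\|$, and set
\[
M=\{\bb:R_k(\|\bb\|)\in I_u\},\qquad c=R_k^{-1}(q+u).
\]
The set $M$ is a ball together with a concentric shell. When $u=0$ it is a ball, of infinite radius if $\pi=1$. By construction $\PP(\bB\in M)=\pi$ and $\PP(\|\bB\|>c\mid\bB\in M)=\alpha'$.

As $k\to\infty$, the variable $\zeta_k=\sqrt2(\|\bB\|-\sqrt k)$ converges in distribution to a standard normal. By P\'olya's theorem, $R_k(\|\bB\|)-\Phi(\zeta_k)\to0$ uniformly, and $\sqrt2(c-\sqrt k)\to z_u$. Therefore
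\[
\PP(\|\bB\|+\sigma g>c\mid\bB\in M)\to L_\pi(\alpha';s,u)<a .
\]
Fix $k$ so large that the left side is below $a$.

\emph{Step 2: the outcomes.} Let $\mathbf e_1,\mathbf e_2,\ldots$ be dense in the unit sphere of $\R^k$, and let $g_1,g_2,\ldots$ be further independent standard normals. Put $A_j=\mathbf e_j^\T\bB+\epsilon g_j$. Letting $\epsilon\to0$ and then $d\to\infty$, we have $\max_{j\leq d}A_j\to\|\bB\|$ almost surely. Neither $\|\bB\|$ nor $\|\bB\|+\sigma g$ has atoms. So we can fix $d$ and $\epsilon>0$ with
\begin{equation}\label{eq:gap}
\PP\big(\max_{j\leq d}A_j>c\mid\bB\in M\big)>\alpha,\qquad
\PP\big(\max_{j\leq d}A_j+\sigma g>c\mid\bB\in M\big)<a .
\end{equation}

\emph{Step 3: the populations.} Take $n_1=\lfloor N/2\rfloor$. Let $(\bx_i,\omega_{i1},\ldots,\omega_{id},o_i)$ run cyclically through $\{-1/2,1/2\}^{k+d+1}$, and let $\bar o$ be the mean of $o_1,\ldots,o_N$. Define
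\[
y_{ij}(z)=\mathbf e_j^\T\bx_i+\epsilon\omega_{ij}+(2z-1)\sigma(o_i-\bar o).
\]
These populations are uniformly bounded and have $\taubar=\mathbf 0$. Both $\Sigma_0$ and $\Sigma_1$ converge to $\frac14\cov\{(\bA+\sigma g\mathbf 1,\bB)\}$, and $\Sigma_\tau\to\sigma^2\mathbf 1\mathbf 1^\T$. Hence
\[
V=\cov\{(\bA,\bB)\}\succ0,\qquad \bar V=\cov\{(\bA+\sigma g\mathbf 1,\bB)\},\qquad V_{\delta\delta}=I .
\]
All assumptions and conditions of Theorem~\ref{thm:main} hold. Every diagonal entry of $\bar V_{\tau\tau}$ equals $\rho^2=1+\epsilon^2+\sigma^2$, so $f_\xi(\bt)=\max_jt_j/\rho$. Thus \eqref{eq:gap} reads $1-F_1(c/\rho)>\alpha$ and $F_2(c/\rho)>1-a$. By the equality case of \eqref{eq:size},
\[
\lim_N\PP(p_G\leq a)=\PP\{F_2(T_1)>1-a\}\geq\PP(T_1>c/\rho)>\alpha . 
\]
This proves both statements. \qed

\subsection{Proof of Proposition~\ref{prop:ell}}

Write $L=L_\pi(\alpha;s,0)$. By \eqref{eq:Gamma},
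\begin{equation}\label{eq:L0}
\pi(1-L)=\EE\min\{\Phi(z_0+sg),\pi\}.
\end{equation}

(a) Taking $s=0$ gives $\ell_\pi(\alpha)\leq\alpha$. Recall that $\EE\Phi(z_0+sg)=\Phi(z_0/\sqrt{1+s^2})$. If $q\geq1/2$, then $z_0\geq0$ and this is at most $q$, so $L\geq\alpha$ for all $s$. Suppose that $q<1/2$, so that $z_0<0$. Since $q<\pi$, truncation at $\pi$ changes the expectation by $o(s^2)$ as $s\to0$. The right side of \eqref{eq:L0} is then $q+|z_0|\varphi(z_0)s^2/2+o(s^2)$. So $L<\alpha$ for small $s>0$.

(b) Let $\lambda=\varphi(z_0)/q$. Log-concavity of $\Phi$ gives $\Phi(z_0+x)\leq qe^{\lambda x}$ for all $x$. Hence $L\geq\EE\{1-(1-\alpha)e^{\lambda sg}\}_+\geq\ell_0(\alpha)$. As $\pi\to0$ we have $z_0\to-\infty$, and Mills' ratio gives $\Phi(z_0+x/\lambda)/q\to e^x$. By bounded convergence, $L_\pi(\alpha;s/\lambda,0)\to\EE\{1-(1-\alpha)e^{sg}\}_+$ for each $s$. So $\ell_\pi(\alpha)\to\ell_0(\alpha)$.

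Given $s|g|=x$, the conditional mean of $\{1-(1-\alpha)e^{sg}\}_+$ is
\[
\tfrac12\{1-(1-\alpha)e^{x}\}_++\tfrac12\{1-(1-\alpha)e^{-x}\}.
\]
This decreases until $e^x=1/(1-\alpha)$ and increases afterwards. Its minimum is $\alpha-\alpha^2/2$.

(c) In \eqref{eq:L}, the event $\zeta>z_u$ has conditional probability $\alpha$, and independently $g\geq0$ has probability $1/2$. So $\ell^*_\pi(\alpha)\geq\alpha/2$. For $\pi\leq1/2$ take $s=1$ and $u=1/2-q$, so that $z_u=0$. As $\pi\to0$, the values of $\zeta$ from the lower part of $I_u$ tend uniformly to $-\infty$, and those from the upper part tend uniformly to $0$. Thus $L_\pi(\alpha;1,u)\to\alpha/2$.

(d) Fix $s$ and differentiate \eqref{eq:L0}, using $dz_0/d\alpha=-\pi/\varphi(z_0)$. Since $\varphi/\Phi$ is decreasing,
\[
\frac{\partial L}{\partial\alpha}
=\frac{\EE[\varphi(z_0+sg);\ \Phi(z_0+sg)<\pi]}{\varphi(z_0)}
\geq\frac{\EE[\Phi(z_0+sg);\ g\leq0]}{q}
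\geq\Big(\frac12-L\Big)_+ .
\]
The last step uses $q\leq\pi$ and the fact that $\{g>0\}$ contributes at most $\pi/2$ to \eqref{eq:L0}. So $L$ is nondecreasing in $\alpha$, with slope at least $1/8$ while $L\leq3/8$. Taking the infimum over $s$ gives $\ell_\pi(\alpha+\epsilon)\geq\min\{\ell_\pi(\alpha)+\epsilon/8,\,3/8\}$. The first term is the smaller, because $\ell_\pi(\alpha)\leq1/4$. \qed

\section{Proof of Theorem~\ref{thm:high}}

\subsection{High-dimensional Gaussian approximation}

We use three published facts about $\R^\nu$. In each, $C$ depends only on $c>0$, and a rectangle is a product of possibly unbounded intervals.
\begin{itemize}
\item[(G1)] Let $X_1,\ldots,X_N$ be independent centered vectors, and let $b\geq1$. Suppose that $|X_{ij}|\leq b$, $N^{-1}\sum_i\EE X_{ij}^2\geq c$ and $N^{-1}\sum_i\EE X_{ij}^4\leq b^2$ for all $i,j$. Then the probabilities of any rectangle under $N^{-1/2}\sum_iX_i$ and under the centered Gaussian with the same covariance differ by at most $C\{b^2\log^5(\nu N)/N\}^{1/4}$ \citep{cckk22,cckk23}.
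\item[(G2)] Suppose that two covariance matrices differ entrywise by at most $\epsilon$, and that one has all diagonal entries at least $c$. Then the centered Gaussian measures of any rectangle differ by at most $C\sqrt\epsilon\log(2\nu)$ \citep[Proposition 2.1]{cckk22}.
\item[(G3)] If a centered Gaussian vector has all variances at least $c$, moving each face of a rectangle by at most $\epsilon$ changes its probability by at most $C\epsilon\sqrt{\log(2\nu)}$. This is Nazarov's inequality; see \citet[Lemma A.1]{cck17}.
\end{itemize}
We also use the exponential bound for sums of bounded variables in \citet{hoeffding63}, which holds for sampling without replacement.

From now on constants depend only on $p_0$. Put $\nu=d+m$, $\Lambda=\log(\nu N)$ and $\varrho=\kappa(\Lambda^5/N)^{1/4}$. Let $F_1$ and $F_2$ be the distribution functions of $\max_{j\leq d}A_j/\bar V_{N,jj}^{1/2}$ under $\mu_{V_N}$ and $\mu_{\bar V_N}$. They are continuous, because each $A_j$ has positive variance. Let $\hat F=F(\cdot\,;\hat V,\hat\xi)$ and
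\[
T^0=\max_{j\leq d}\sqrt N(\hat\tau_j-\bar\tau_j)\big/\hat V_{jj}^{1/2},
\]
defined arbitrarily if a denominator vanishes.

\begin{applemma}\label{lem:approx}
Under Condition~\ref{cond:poly} and Assumption~\ref{asm:bounded}, the following hold with $\theta=C\varrho/\pi_N$. First, $\sup_t|\PP(T^0\leq t)-F_1(t)|\leq\theta$. Second, there is an event $\mathcal E$ of probability at least $1-\theta$ on which $\min_{j\leq d}\hat V_{jj}\geq1/2$ and $\sup_t|\hat F(t)-F_2(t)|\leq\theta$.
\end{applemma}

\begin{proof}
We may assume that $\varrho/\pi_N$ is below a small constant, since otherwise we can make $\theta\geq1$. In this proof let $\bv_i(z)=(\by_i(z),\bh_1^\T\bx_i,\ldots,\bh_m^\T\bx_i)\in\R^\nu$. Let $Q$, $\bar Q$ and $\hat Q$ be the corresponding linear images of $V_N$, $\bar V_N$ and $\hat V$, so that $1\leq Q_{jj}\leq\bar Q_{jj}$. The centered and scaled difference in means of these vectors is
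\[
\bS=\frac1{\sqrt N}\sum_i(Z_i-p_N)\mathbf a_i,\qquad
\mathbf a_i=\frac{\bv_i(1)-\bar\bv(1)}{p_N}+\frac{\bv_i(0)-\bar\bv(0)}{1-p_N}.
\]
Here $\sum_i\mathbf a_i=\mathbf 0$ and $\|\mathbf a_i\|_\infty\leq C\kappa$. Write $\PP_0$ for probability under complete randomization.

\emph{Step 1: Gaussian approximation.} We use the coupling of \citet{hajek60}; for Berry--Esseen bounds in rerandomization, see also \citet{wl22}. Draw $N$ independent uniforms. Let $\bZ$ indicate the $n_1$ smallest, and let $\bZ'$ indicate those below $p_N$. Define $\bS'$ as $\bS$ with $\bZ'$ in place of $\bZ$, and put $n'=\sum_iZ_i'$.

Given $n'$, the vector $\sqrt N(\bS-\bS')$ is, up to sign, the sum of the $\mathbf a_i$ over a simple random sample of size $|n'-n_1|$. By Hoeffding's inequality and a union bound, outside an event of probability $C/N$ we have $|n'-n_1|\leq\sqrt{N\Lambda}$ and
\[
\|\bS-\bS'\|_\infty\leq C\kappa\Lambda^{3/4}N^{-1/4}=C\varrho/\sqrt\Lambda .
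\]
The vector $\bS'$ is a sum of independent terms, and its covariance is $(1-1/N)Q$. Apply (G1) with $b=C\kappa^2$, then (G2) with $\epsilon=C\kappa^2/N$, and then (G3). This gives
\begin{equation}\label{eq:rect}
|\PP_0(\bS\in R)-\gamma_Q(R)|\leq C\varrho\qquad\text{for every rectangle }R.
\end{equation}

\emph{Step 2: studentization.} Apply Hoeffding's inequality to the first and second sample moments in each arm. It shows that the event
\[
\mathcal E=\Big\{\max_{j,l}|\hat Q_{jl}-\bar Q_{jl}|\leq C\kappa^2\sqrt{\Lambda/N}=C\varrho^2/\Lambda^2\Big\}
\]
has $\PP_0(\mathcal E^c)\leq C/N$. On $\mathcal E$ all $\hat Q_{jj}\geq1/2$. Put $\tilde S_j=S_j(\bar Q_{jj}/\hat Q_{jj})^{1/2}$ for $j\leq d$, and $\tilde S_j=S_j$ for $j>d$. By \eqref{eq:rect} and the Gaussian tail bound, $|S_j|\leq2\sqrt{Q_{jj}\Lambda}$ for all $j$ outside an event of probability $C\varrho$. When this bound and $\mathcal E$ both hold, $\|\tilde\bS-\bS\|_\infty\leq C\varrho^2\Lambda^{-3/2}$. By (G3), \eqref{eq:rect} holds for $\tilde\bS$ as well.

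\emph{Step 3: conditioning.} By Condition~\ref{cond:poly}, on $\mathcal E$ the event $\{T^0\leq t,\bZ\in\Omega\}$ lies between two events $\{\tilde\bS\in R^\pm\}$. The faces of the rectangles $R^\pm$ differ by at most $N^{-1/2}$, and their $\gamma_Q$-measures bracket $\pi_NF_1(t)$. By (G3),
\[
|\PP_0(T^0\leq t,\ \bZ\in\Omega)-\pi_NF_1(t)|\leq C\varrho\qquad(-\infty<t\leq\infty).
\]
At $t=\infty$ this gives $|\PP_0(\bZ\in\Omega)-\pi_N|\leq C\varrho\leq\pi_N/2$. Dividing proves the first assertion, and also $\PP(\mathcal E^c)\leq\theta$.

\emph{Step 4: the estimated distribution function.} Work on $\mathcal E$. Take a Gaussian vector with covariance $\hat Q$. Divide coordinate $j$ by $\hat Q_{jj}^{1/2}$ for $j\leq d$, and by $\bar Q_{jj}^{1/2}$ for $j>d$. The resulting covariance differs entrywise from the correlation matrix of $\bar Q$ by at most $C\varrho^2/\Lambda^2$. Apply (G2) to the two rectangles supplied by Condition~\ref{cond:poly}, and (G3) to their difference. This yields
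\[
\Big|\gamma_{\hat V}\big\{(\mathbf a,\bb):\max_{j\leq d}a_j/\hat V_{jj}^{1/2}\leq t,\ \bb\in M\big\}-\pi_NF_2(t)\Big|\leq C\varrho\qquad(-\infty<t\leq\infty).
\]
Dividing by the value at $t=\infty$ gives $\sup_t|\hat F(t)-F_2(t)|\leq\theta$.
\end{proof}

\subsection{Completing the proof}

We may assume that $\theta$ is below a small constant, since otherwise we can make $\epsilon_N\geq1$.

Consider first a population satisfying $H_F$. Then $F_1=F_2$ and $T^0=T_{max}$. By Lemma~\ref{lem:approx}, the law of $F_2(T^0)$ is within $\theta$ of the uniform law in Kolmogorov distance. So the law of $G=\hat F(T^0)$ is within $3\theta$.

Now take a general population and fix $\bZ\in\mathcal E$. The imputed population satisfies $H_F$, is bounded by $\kappa$, and has the same covariates, criterion and $\pi_N$. For each outcome, the total sum of squares is at least the within-arm sum of squares. Since $\hat V_{jj}\geq1/2$, the variances in Assumption~\ref{asm:bounded} for the imputed population are bounded below by a positive constant. Multiplying the outcomes by a constant restores the lower bound one, replaces $\kappa$ by $C\kappa$, and leaves $G$ unchanged. The previous paragraph therefore gives
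\[
\sup_{t\in[0,1]}|\Perm_G(t)-t|\leq C\theta\qquad\text{on }\mathcal E .
\]
This is the first assertion of the theorem.

If all $\bar\tau_j\leq0$, then $T_{max}\leq T^0$. On $\mathcal E$ we thus have $p_G\geq1-F_2(T^0)-C_1\theta$ for a constant $C_1$. Let $U=F_2(T_1)$ with $T_1\sim F_1$. By Lemma~\ref{lem:approx},
\begin{equation}\label{eq:last}
\PP(p_G\leq a)\leq\PP(U\geq1-a-C_1\theta)+2\theta\qquad\text{for every }a.
\end{equation}
The argument for \eqref{eq:U} used only Lemma~\ref{lem:comparison} and the continuity of $F_1$. It gives $\PP\{U>1-\ell_{\pi_N}(\alpha')\}\leq\alpha'$ for every $\alpha'\in(0,1)$. Take $a=\ell_{\pi_N}(\alpha)$ and $\alpha'=\alpha+9C_1\theta$. By Proposition~\ref{prop:ell}(d), $\ell_{\pi_N}(\alpha')>a+C_1\theta$. So the right side of \eqref{eq:last} is at most $\alpha+(9C_1+2)\theta$.

For the two-sided statistic, apply the same reasoning to the $2d$ outcomes $(\by,-\by)$. If $M=-M$, Anderson's theorem gives $F_1\geq F_2$. Then $U$ is stochastically no larger than a uniform, and \eqref{eq:last} with $a=\alpha$ is at most $\alpha+(C_1+2)\theta$. \qed

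\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson55}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 170--176.

\bibitem[Beran(1988)]{beran88}
Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.}, 83, 687--697.

\bibitem[Chernozhukov et~al.(2017)]{cck17}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45, 2309--2352.

\bibitem[Chernozhukov et~al.(2022)]{cckk22}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.}, 50, 2562--2586.

\bibitem[Chernozhukov et~al.(2023)]{cckk23}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2023). High-dimensional data bootstrap. \emph{Annu. Rev. Stat. Appl.}, 10, 427--449.

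\bibitem[Cohen and Fogarty(2022)]{cf22}
Cohen, P.~L. and Fogarty, C.~B. (2022). Gaussian prepivoting for finite population causal inference. \emph{J. R. Stat. Soc. Ser. B}, 84, 295--320. arXiv:2002.06654.

\bibitem[Ehrhard(1983)]{ehrhard83}
Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53, 281--301.

\bibitem[Fogarty(2026)]{fog26}
Fogarty, C.~B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

\bibitem[H\'ajek(1960)]{hajek60}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5, 361--374.

\bibitem[Hoeffding(1952)]{hoeffding52}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23, 169--192.

\bibitem[Hoeffding(1963)]{hoeffding63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 13--30.

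\bibitem[Li and Ding(2017)]{ld17}
Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Amer. Statist. Assoc.}, 112, 1759--1769.

\bibitem[Li et~al.(2018)]{ldr18}
Li, X., Ding, P., and Rubin, D.~B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \emph{Proc. Natl. Acad. Sci. USA}, 115, 9157--9162.

\bibitem[Morgan and Rubin(2012)]{mr12}
Morgan, K.~L. and Rubin, D.~B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.}, 40, 1263--1282.

\bibitem[Wang and Li(2022)]{wl22}
Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.}, 50, 3439--3465.

\bibitem[Wu and Ding(2021)]{wu21}
Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. \emph{J. Amer. Statist. Assoc.}, 116, 1898--1913.

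\bibitem[Zhao and Ding(2021)]{zhao21}
Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. \emph{J. Econometrics}, 225, 278--294.

\end{thebibliography}

\end{document}
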